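\documentclass[preprint,pre,12pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Zero-energy singularity of the integrated spectral density for sparse Gaussian matrices and related tree-like models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse symmetric random matrices with zero diagonal often show a peak of the spectral density at zero energy. We find its exact form, at the level of the integrated density, for Erd\H{o}s--R\'enyi graphs of any mean degree $c$ with centred Gaussian matrix elements. For $c\neq e$ the limiting spectral mass of $0<|\lambda|\le E$ is asymptotic to a constant times $E^{\alpha}$. Here $\alpha=(2/\pi)\arccos\kappa$ for $c<e$ and $\alpha=(1/\pi)\arccos\kappa$ for $c>e$, where $\kappa<1$ is the multiplier of the leaf-removal recursion. At $c=e$ the mass is asymptotic to an explicit constant times $|\ln E|^{-4}$. The proof rests on a first integral of the recursion for the Green function. Under explicit moment and non-degeneracy conditions it also covers other degree distributions that allow leaves, and other laws of the matrix elements that have a density.
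\end{abstract}

\maketitle

\section{Introduction}

Random matrices with a bounded mean number of non-zero elements per row describe a particle hopping on a random network. When the network looks locally like a tree, the limit of large dimension $N$ is governed by a single recursion \cite{ata,rodgers,ksv,bl}. For a real symmetric matrix with zero diagonal, the Green function at the top of a branch satisfies, in distribution,
\begin{equation}
G=\frac{1}{-E-\sum_{i=1}^{K}V_i^2G_i}\ .
\label{te}
\end{equation}
Here $K$ is the number of descendants, the $V_i$ are matrix elements, the $G_i$ are copies of $G$, and all these variables are independent. As in \cite{bg}, we call \eqref{te} the tree equation.

Bogomolny and Giraud \cite{bg} showed that Cauchy approximations to its solution describe the bulk of the spectrum of regular graphs well. For off-diagonal disorder and degree $K+1$ they also point out a peak at zero energy, written there as
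\begin{equation}
\rho(E)\sim\rho(0)-\mathrm{const}\,|E|^{(K-1)/2},
\label{peak}
\end{equation}
and ascribe it to small subgraphs attached by weak bonds. Regular trees with random hopping were studied again recently in \cite{vanoni}.

Fluctuating degrees produce a different effect. The limiting spectral measure of the adjacency matrix of the Erd\H{o}s--R\'enyi graph of mean degree $c$ has an atom at zero. Its mass was predicted in \cite{bauer} and established in \cite{bls}. It is non-analytic at $c=e$, where the leaf-removal algorithm of Karp and Sipser \cite{karp} begins to leave a macroscopic core. Coste and Salez \cite{coste} proved that the mass of $0<|\lambda|\le E$ is $o(E^2)$ for $c<e$ and is not $o(E)$ for $c>e$. The absolutely continuous part of this measure is treated in \cite{bordiga}.

The standard sparse ensembles contain both kinds of randomness. Their central singularity has long been observed numerically \cite{evangelou,kuhn}, and a behaviour close to $1/|E|$ was suggested in \cite{evangelou}. To our knowledge its form has not been determined. Exact results are known for chains. There the integrated density has Dyson's singularity $|\ln E|^{-2}$ \cite{dyson,kotowski}, which becomes a power of $E$ with a continuously varying exponent when the chain is dimerized \cite{bouchaud}.

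In this paper we solve the problem for the sparse Gaussian ensemble at every mean degree. Let $\mu$ be the limit, as $N\to\infty$, of the mean empirical distribution of eigenvalues, and put
\begin{equation}
\NN(E)=\mu\big(\{\lambda:\ 0<|\lambda|\le E\}\big).
\end{equation}
From now on $u\sim v$ means $u/v\to1$.

\begin{theorem}\label{gauss}
Consider real symmetric $N\times N$ matrices with zero diagonal whose elements above the diagonal are independent, equal to $0$ with probability $1-c/N$ and standard Gaussian otherwise. Let $q_-$ be the smallest root of $q=\exp(-ce^{-cq})$, and put $q_+=e^{-cq_-}$ and $\kappa=c^2q_-q_+$. For every $c>0$ with $c\ne e$ one has $0<\kappa<1$, and there is a constant $0<C(c)<\infty$ such that, as $E\downarrow0$,
\begin{equation}
\NN(E)\sim C(c)\,E^{\alpha},\qquad
\alpha=\begin{cases}\dfrac{2}{\pi}\arccos\kappa,& c<e,\\[2ex]
\dfrac{1}{\pi}\arccos\kappa,& c>e.\end{cases}
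\end{equation}
For $c=e$,
\begin{equation}
\NN(E)\sim\frac{3\pi^2\,\Gamma(1/4)^8}{512\,e}\ \frac{1}{|\ln E|^{4}}\ .
\end{equation}
\end{theorem}

Thus $\NN(E)/E$ diverges for every $c$, even though the atom has been removed. For $c=1,2,4$ the exponent is approximately $0.79$, $0.48$, $0.37$. When $c\to\infty$ it tends to $1/2$, which corresponds to the exponent of \eqref{peak} for a leaf ($K=0$). At any finite $c>e$ the singularity is strictly stronger than this.

The exponent comes from a moment equation of the type found by Kesten \cite{kesten}. Matching two boundary layers across a long range of scales follows the idea of Derrida and Hilhorst \cite{derrida} for chains, made rigorous in \cite{ggg}. On a tree the equation for the distribution is non-linear, and the term we want is a small correction to the atom. We extract it by means of an exact first integral. This is a non-local analogue of the conserved quantities that solve the zero-temperature equations of random matching \cite{wastlund}.

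The paper is organized as follows. Section~\ref{density} defines the models and states a general theorem that contains Theorem~\ref{gauss}. Section~\ref{constant} writes the tree equation in logarithmic variables, shows that its solution is nearly constant on long intervals, and derives the first integral. The power laws are proved in Section~\ref{power} and the logarithmic law in Section~\ref{critical}. Section~\ref{conclusion} lists what is left open.

\section{Spectral density}\label{density}

We consider graphs that converge locally to the unimodular Galton--Watson tree with degree distribution $(\pi_k)$ and mean degree $c$. The root has $k$ neighbours with probability $\pi_k$. Any other vertex has $K$ descendants with probability $(K+1)\pi_{K+1}/c$. We assume
\begin{equation}
\pi_1>0,\qquad \pi_0+\pi_1<1,\qquad \sum_kk^3\pi_k<\infty,
\label{degrees}
\end{equation}
and define
\begin{equation}
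\Phi(b)=\sum_k\pi_k(1-b)^k,\qquad \phi(b)=-\frac{\Phi'(b)}{c}=\E(1-b)^K,\qquad \psi=\phi\circ\phi .
\end{equation}
The function $\phi\in C^2[0,1]$ is positive, convex and strictly decreasing. It has one fixed point $q_*$, and all fixed points of $\psi$ lie in $(0,1)$. We treat three cases.
\begin{itemize}
\item[(a)] \emph{No core.} The only fixed point of $\psi$ is $q_*$, and $\psi'(q_*)<1$.
\item[(b)] \emph{Core.} There are exactly three fixed points $q_-<q_*<q_+$, and $\psi'(q_*)>1>\psi'(q_\pm)$.
\item[(c)] \emph{Critical point.} The only fixed point is $q_*$, and $\psi(q_*+t)=q_*+t-\beta t^3+O(t^4)$ with $\beta>0$.
\end{itemize}
In cases (a) and (c) we set $q_\pm=q_*$. Then always $q_\pm=\phi(q_\mp)$, and we write
\begin{equation}
k_\pm=|\phi'(q_\mp)|>0,\qquad \kappa=k_+k_-=\psi'(q_\pm).
\end{equation}

These cases are exhaustive when $\phi$ has negative Schwarzian derivative. Indeed, $(\psi')^{-1/2}$ is then strictly convex. Fixed points other than $q_*$ come in pairs surrounding $q_*$, and if there is a pair, Rolle's theorem gives (b). Otherwise $\psi'(q_*)\le1$. In case of equality $\psi''(q_*)=0$, and $\psi'''(q_*)$ is twice the Schwarzian derivative of $\phi$ at $q_*$, which gives (c).

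One example is a random regular graph of degree $K+1\ge3$ whose edges are kept with probability $\tau\in(0,1)$, where $\phi(b)=(1-\tau b)^K$. Another is the Erd\H{o}s--R\'enyi graph, where $\phi(b)=e^{-cb}$ and $k_\pm=cq_\pm$. For the latter, cases (a), (b), (c) are $c<e$, $c>e$, $c=e$, and $\beta=e^2/6$.

The matrix has independent copies of a real variable $V$ on the edges and zeros elsewhere. We assume that, for some $s_0\in(0,1]$,
\begin{equation}
V\ \text{has a density},\qquad \omega(s):=\E|V|^{2s}<\infty\quad\text{for }|s|<s_0 .
\label{weights}
\end{equation}
Put $\xi=\ln V^2$, $\sigma^2=\mathrm{Var}\,\xi$ and $\Psi(s)=\ln[\omega(s)\omega(-s)]$. The function $\Psi$ is even and strictly convex, with $\Psi(0)=0$.

\begin{theorem}\label{main}
Assume \eqref{degrees} and \eqref{weights}. In cases (a) and (b) assume also that the equation
\begin{equation}
\kappa\,\omega(\theta)\,\omega(-\theta)=1
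\label{theta}
\end{equation}
has a root $\theta\in(0,s_0)$. Then, as $E\downarrow0$,
\begin{equation}
\NN(E)\sim
\begin{cases}
C\,E^{2\theta}&\text{in case (a)},\\
C\,E^{\theta}&\text{in case (b)},\\[1ex]
\dfrac{c\,\sigma^4\,\Gamma(1/4)^8}{256\,\pi^2\beta}\,|\ln E|^{-4}&\text{in case (c)},
\end{cases}
\end{equation}
where $0<C<\infty$ depends on $(\pi_k)$ and on the law of $V$.
\end{theorem}

The root exists for every $\kappa\in(0,1)$ if $\E|V|<\infty$ and the density of $V$ is bounded, and bounded below near $0$. In that situation $\omega(-s)\to\infty$ as $s\uparrow1/2$. For Gaussian $V$,
\begin{equation}
\omega(s)=\frac{2^s\,\Gamma(1/2+s)}{\sqrt\pi},\qquad \omega(s)\omega(-s)=\frac1{\cos\pi s},\qquad \sigma^2=\frac{\pi^2}{2},
\end{equation}
so Theorem~\ref{gauss} follows from Theorem~\ref{main}. When small elements are rarer, the threshold of \cite{coste} survives but moves below $e$.

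\begin{corollary}\label{threshold}
For the Erd\H{o}s--R\'enyi graph, assume \eqref{weights} with $s_0>1/2$, and put $w=(\E|V|\;\E|V|^{-1})^{-1/2}<1$. Then $\NN(E)=o(E)$ if and only if $c<we^{w}$.
\end{corollary}

We use the following standard description of $\mu$ \cite{ksv,bl}. There are symmetric random probability measures $\mu_o$ and $\mu_1$, the spectral measures at the root and at the top of a branch, such that $\mu=\E\mu_o$. For $\eta>0$ let
\begin{equation}
Y=\int\frac{\eta\,\dd\mu_1(\lambda)}{\eta^2+\lambda^2},\qquad Y_o=\int\frac{\eta\,\dd\mu_o(\lambda)}{\eta^2+\lambda^2}.
\label{spectral}
\end{equation}
The tree equation at $E=\mathrm{i}\eta$ then reads, in distribution,
\begin{equation}
Y=\Big(\eta+\sum_{i=1}^KV_i^2Y_i\Big)^{-1}.
\label{rde}
\end{equation}
The variable $Y_o$ is given by the same expression with $K$ replaced by a degree drawn from $(\pi_k)$.

It suffices to know this for bounded $V$. Erasing the elements above a large cut-off changes the matrix by a rank that is on average a small fraction of $N$, so $\mu$ exists and is the limit of the truncated measures. The bound $\eta Y\ge(1+\eta^{-2}\sum V_i^2)^{-1}$, and its analogue for $Y_o$, make the truncated random measures tight. Any limit point has the stated properties.

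The quantity we shall compute is
\begin{equation}
m(\eta)=\eta\,\E Y_o=\mu(\{0\})+\int_0^\infty\frac{\eta^2}{\eta^2+E^2}\,\dd\NN(E).
\label{m}
\end{equation}
Multiplying $V$ by a constant only rescales the energy, so we assume $\E\xi=0$.

\section{Constant solutions and beyond}\label{constant}

\subsection{Logarithmic variables}

Put $L=\ln(1/\eta)$ and $F(x)=\Prob(Y\ge e^{-x})$. Throughout, $L$ is large, and the constants in $C$ and $O(\cdot)$ do not depend on it. Since $Y\le1/\eta$, Eq.~\eqref{rde} gives
\begin{equation}
F(x)=0\ \text{ for }x<-L,\qquad F(L+x)\to1\ \text{ as }x\to\infty,\text{ uniformly in }L.
\label{ends}
\end{equation}

Let $Z$ be a Gumbel variable with density $g(x)=e^{-x}\exp(-e^{-x})$, so that $\gamma(s):=\E e^{-sZ}=\Gamma(1+s)$. Let $Z'$ and $\xi'$ be independent copies of $Z$ and $\xi$. We introduce the averaging operators
\begin{equation}
Sf(x)=\E f(x-Z),\qquad S^*f(x)=\E f(x+Z),\qquad Jf(x)=\E f(\xi-x).
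\end{equation}
Then $P=J^2$ is the transition operator of the random walk with step $\xi-\xi'$. The operator $\Lambda=S^*S$ is convolution with the logistic density $e^x/(1+e^x)^2$ of $Z-Z'$. One has $JS=S^*J$ and $JS^*=SJ$, hence $J\Lambda=\Lambda J$.

The Laplace transforms that enter \eqref{rde} are
\begin{equation}
A(x):=\E\exp(-e^{-x}/Y)=SF(x),\qquad B(x):=1-\E\exp(-e^{-x}V^2Y)=SJF(x).
\end{equation}
Let $A_o$ be defined like $A$ with $Y_o$ in place of $Y$, and put $\eps(x)=e^{-L-x}$. Equation \eqref{rde} becomes
\begin{equation}
A=e^{-\eps}\phi(B),\qquad A_o=e^{-\eps}\Phi(B),\qquad m(\eta)=\int\eps A_o'\,\dd x .
\label{eq}
\end{equation}
The last identity holds because $A_o'$ is the density of $Z-\ln Y_o$ and $\E e^{-Z}=1$.

Our main tool is $p=(\Lambda F)'=S^*A'$, the density of $Z-Z'-\ln Y$. Note that $|B'|=-B'$ is the density of $Z+\xi+\ln Y$. From the explicit form of the Gumbel and logistic densities,
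\begin{equation}
0<p\le1,\quad |p'|\le p,\quad F(x+1)-F(x)\le Cp(x),\quad S^*|B'|=Jp,\quad |B'|\le CJp .
\label{pfacts}
\end{equation}
Differentiating \eqref{eq} gives
\begin{equation}
A'=\eps A+U|B'|,\qquad U=e^{-\eps}|\phi'(B)| ,
\label{diff}
\end{equation}
where $U$ is bounded and non-decreasing.

For any non-negative function or measure $\nu$, the function $e^xS\nu(x)$ is non-decreasing, because $e^xg(x)$ is. Apply Chebyshev's inequality for two increasing functions under the probability $e^{-Z}\dd\Prob$. For every bounded non-decreasing $U\ge0$ it gives
\begin{equation}
S^*(U\,S\nu)\ge\tilde U\,\Lambda\nu,\qquad \tilde U(x)=\E\big[e^{-Z}U(x+Z)\big].
\label{cheb}
\end{equation}
Together with \eqref{diff} this yields
\begin{equation}
p\ge\tilde U\,Jp .
\label{super}
\end{equation}

The smoothing by $\Lambda$ will be removed with the following lemma.

\begin{lemma}\label{deconv}
Let $0<s<1$, and let $f_n$ be bounded non-decreasing functions with $|\Lambda f_n(x)|\le Ce^{s|x|}$. Suppose that $\Lambda f_n\to\Lambda f$ pointwise, where $f$ is continuous and $O(e^{s|x|})$. Then $|f_n(x)|\le C'e^{s|x|}$ uniformly in $n$, and $f_n\to f$ pointwise.
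\end{lemma}

\begin{proof}
By monotonicity, $f_n(x+1)-f_n(x)\le C[\Lambda f_n(x+1)-\Lambda f_n(x)]\le Ce^{s|x|}$. Hence $|f_n-\Lambda f_n|\le Ce^{s|x|}$. By Helly's theorem and dominated convergence, every subsequence has a monotone limit point $f_\infty$ with $\Lambda f_\infty=\Lambda f$. The transform $e^{-x}\Lambda f(x)=\int_0^\infty f(\ln t)(t+e^x)^{-2}\dd t$ is an iterated Laplace transform, so it is injective. Thus $f_\infty=f$ almost everywhere, and everywhere because $f$ is continuous.
\end{proof}

This lemma also serves as a Tauberian theorem. With $n(x)=\NN(e^{x/2})$, Eq.~\eqref{m} says that $m(\eta)-\mu(\{0\})=\Lambda n(-2L)$. Apply the lemma to $n(x-2L)/\Lambda n(-2L)$, and use $\Lambda e^{sx}=\gamma(s)\gamma(-s)e^{sx}$. For $0<\alpha<2$ we obtain
\begin{equation}
\begin{aligned}
m(\eta)-\mu(\{0\})\sim C\eta^{\alpha}\quad&\Longrightarrow\quad \NN(E)\sim \frac{C\,E^\alpha}{\gamma(\alpha/2)\gamma(-\alpha/2)},\\
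m(\eta)-\mu(\{0\})\sim CL^{-4}\quad&\Longrightarrow\quad \NN(E)\sim C|\ln E|^{-4}.
\end{aligned}
\label{tauber}
\end{equation}

\subsection{Plateaus}

Let $I=[\ell,L]$, where $\ell=-L$ in cases (a) and (c), and $\ell=0$ in case (b). Denote by $D=L-\ell$ its length and by $y$ its midpoint. Let $d(x)$ be the distance from $x$ to the complement of $I$, so that $d=0$ outside $I$.

\begin{lemma}\label{plateau}
As $d(x)\to\infty$, uniformly in $L$, one has $F(\pm x)\to q_\pm$, and both $U(\pm x)$ and $\tilde U(\pm x)$ tend to $k_\pm$. Moreover, within any fixed distance of the end points of $I$, the function $p$ is bounded below by a positive constant independent of $L$.
\end{lemma}

\begin{proof}
Take a sequence of pairs $(L,x)$ with $d(x)\to\infty$. Since $F$ has total variation $1$, on each side of $x$ there is a point $z$ with $d(z)\to\infty$ such that the variation of $F$ on windows of diverging width around $z$ and $-z$ tends to zero. Along a subsequence $F(\pm z+\cdot)$ tends to a constant $a_\pm$, and \eqref{eq} gives $a_\pm=\phi(a_\mp)$. As $F$ is monotone, it is enough to show that $a_\pm=q_\pm$. In cases (a) and (c) there is no other possibility.

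In case (b) we have $z\to+\infty$ and $a_+\ge a_-$, so we only need to exclude $a_\pm=q_*$. In that event $F\to q_*$ and $\tilde U\to|\phi'(q_*)|$ pointwise. By \eqref{pfacts}, a subsequence of $p/p(0)$ converges to a function $p_\infty\ge e^{-|x|}$. By \eqref{super} and Fatou's lemma, $p_\infty\ge\psi'(q_*)Pp_\infty$. Jensen's inequality then gives
\[
1=p_\infty(0)\ge\psi'(q_*)^n\,e^{-\sigma\sqrt{2n}}\quad\text{for all }n,
\]
which is impossible because $\psi'(q_*)>1$.

The limits of $U$ and $\tilde U$ follow by dominated convergence. Finally, by the first assertion and \eqref{ends}, $F$ increases by a fixed positive amount within a bounded distance of each end point of $I$. This gives the lower bound on $p$.
\end{proof}

\subsection{A first integral}

Let $g_1$ be the density of $Z+\xi$, and define
\begin{equation}
\Sigma(x,x')=g'(-x)g_1(x')-g'(-x')g_1(x),\qquad W(x,x')=-\int_0^\infty\Sigma(x+z,x'-z)\,\dd z .
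\end{equation}
Then $(\partial_x-\partial_{x'})W=\Sigma$. Since $\Sigma$ is antisymmetric, its integral over all real $z$ vanishes, and therefore $W$ is symmetric. For $x\ge x'$ and $z\ge0$ one has $|x+z|+|x'-z|\ge\max(|x|+|x'|,2z)$. It follows that
\begin{equation}
|W(x,x')|\le C_s\,e^{-s(|x|+|x'|)}\qquad\text{for every }0<s<s_0 .
\label{Wdecay}
\end{equation}
The differential equation determines the Laplace transform:
\begin{equation}
\hat W(s,t)=\iint W e^{sx+tx'}\dd x\,\dd x'=-\frac{s\gamma(s)\gamma(-t)\omega(t)-t\gamma(t)\gamma(-s)\omega(s)}{s-t}\ .
\label{What}
\end{equation}
In particular $\hat W(s,0)=-\gamma(s)$, that is,
\begin{equation}
\iint W(x,x')f(x)\,\dd x\,\dd x'=-Sf(0).
\label{marginal}
\end{equation}

For two functions $f_+$ and $f_-$ put $a_\pm=Sf_\pm(0)$, $b_\pm=SJf_\mp(0)$ and
\begin{equation}
Q(f_+,f_-)=\iint W(x,x')f_+(x)f_-(x')\,\dd x\,\dd x'+\sum_\pm\Big(a_\pm b_\pm+\frac{k_\pm}{2}b_\pm^2\Big).
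\end{equation}
The next lemma expresses $m(\eta)$ through the small deviation of $F$ from its plateau values near $\pm y$.

\begin{lemma}\label{integral}
Let $f_\pm(x)=F(\pm y+x)-q_\pm$ and $m_0=\Phi(q_+)+\Phi(q_-)+cq_+q_--1$. Then $\mu(\{0\})=m_0$ and
\begin{equation}
m(\eta)-m_0=c\,Q(f_+,f_-)+O\Big(|b_+|^3+|b_-|^3+e^{-D}+\int_{-y}^\infty\eps\,Jp\,\dd x\Big).
\label{first}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq}, $A_o'=\eps A_o-cAB'$. Hence $T=(1+\eps)A_o+cAB$ satisfies $T'=\eps A_o'+cA'B$. Define
\[
M(z)=T(z)+T(-z)-1+c\iint W(x-z,x'+z)F(x)F(x')\,\dd x\,\dd x' .
\]
The derivative of the double integral is
\[
-\iint\Sigma(x-z,x'+z)F(x)F(x')\,\dd x\,\dd x'=-(A'B)(z)+(A'B)(-z).
\]
Therefore $M'(z)=(\eps A_o')(z)-(\eps A_o')(-z)$. Also $M(+\infty)=0$. Integrating from $y$ to infinity and using the last identity in \eqref{eq}, we get
\[
m(\eta)=M(y)+\int_{-y}^\infty\eps A_o'\,\dd x+\int_y^\infty\eps A_o'\,\dd x .
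\]
We have $y\ge0$, $\eps(-y)=e^{-D/2}$ and $0\le A_o'\le\eps+CJp$. So both integrals are covered by the error term in \eqref{first}.

Next, $A(\pm y)=q_\pm+a_\pm$ and $B(\pm y)=q_\mp+b_\pm$. Since $(1+\eps)e^{-\eps}=1+O(\eps^2)$, $\Phi'(q_\mp)=-cq_\pm$ and $\Phi''(q_\mp)=ck_\pm$,
\[
T(\pm y)=\Phi(q_\mp)+cq_+q_-+cq_\mp a_\pm+c\Big(a_\pm b_\pm+\frac{k_\pm}2b_\pm^2\Big)+O\big(|b_\pm|^3+e^{-D}\big).
\]
By \eqref{marginal}, the double integral in $M(y)$ equals $-q_+q_--q_-a_+-q_+a_-+\iint Wf_+f_-$. The linear terms cancel, and \eqref{first} follows. By Lemma~\ref{plateau} its right-hand side tends to zero with $\eta$, so $m_0=\mu(\{0\})$.
\end{proof}

The value $m_0$ agrees with the formula of \cite{bls} for graphs without weights.

We need $Q$ on solutions of the linearized equations $f_\pm=-k_\pm Jf_\mp$. For them $a_\pm=-k_\pm b_\pm$, so
\[
Q=\iint Wf_+f_--\frac{a_+^2}{2k_+}-\frac{a_-^2}{2k_-}\ .
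\]
Let $\theta$ solve \eqref{theta}. Take $f_+=\sum_{s=\pm\theta}u_se^{sx}$ and $f_-=-k_-Jf_+=-k_-\sum u_s\omega(s)e^{-sx}$. Then
\[
k_+Q=-\kappa\sum_{s,t}u_su_t\,\omega(t)\hat W(s,-t)-\frac12\Big(\sum_su_s\gamma(s)\Big)^2-\frac\kappa2\Big(\sum_su_s\omega(s)\gamma(-s)\Big)^2 .
\]
From \eqref{What},
\begin{align*}
-\hat W(s,-s)&=\tfrac12\big[\gamma(s)^2\omega(-s)+\gamma(-s)^2\omega(s)\big],\\
-\hat W(s,s)&=\gamma(s)\gamma(-s)\omega(s)\Big[1+s\frac{\gamma'(s)}{\gamma(s)}+s\frac{\gamma'(-s)}{\gamma(-s)}-s\frac{\omega'(s)}{\omega(s)}\Big].
\end{align*}
The terms in $u_s^2$ cancel, and what remains is
\begin{equation}
k_+Q=-u_\theta u_{-\theta}\;\gamma(\theta)\gamma(-\theta)\;\theta\,\Psi'(\theta).
\label{Qexp}
\end{equation}

In case (c), $k_\pm=1$, and $f_\pm(x)=x$ is a solution because $\E\xi=0$. Expanding \eqref{What} gives $\partial_s\partial_t\hat W(0,0)=\gamma'(0)^2+\sigma^2/2$, while $a_\pm=\gamma'(0)$. Hence
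\begin{equation}
Q(x,x)=\sigma^2/2 .
\label{Qlin}
\end{equation}

\section{Power-law singularity}\label{power}

In this section we are in case (a) or (b), so $\kappa<1$.

\subsection{Exponential bounds}

\begin{lemma}\label{bounds}
Let $0<s<s_0$. If $\kappa\omega(s)\omega(-s)<1$, then for all $x$
\begin{equation}
p(\pm x)+|F(\pm x)-q_\pm|\le Ce^{-sd(x)} .
\label{upper}
\end{equation}
If $\kappa\omega(s)\omega(-s)>1$, then $p(x)\ge C^{-1}e^{-sd(x)}$ on $I$.
\end{lemma}

\begin{proof}
Put $w_s(x)=e^{-s(x-\ell)}+e^{-s(L-x)}$, so that $Pw_s=\omega(s)\omega(-s)w_s$. We have $e^{-sd}\le w_s$ everywhere and $w_s\le2e^{-sd}$ on $I$.

\emph{Upper bound.} Fix $\delta>0$. By Lemma~\ref{plateau} and monotonicity, there is $R$ such that $U\le k_++\delta$ on $(-\infty,L-R]$ and $U\le k_-+\delta$ on $(-\infty,-\ell-R]$. Also $A'\le1$ and $\eps A\le\min(\eps,1)\le e^{-d(\pm x)}$. So \eqref{diff} gives, for both signs and all $x$,
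\[
A'(x)\le(k_\pm+\delta)|B'(x)|+Ce^{-d(\pm x)} .
\]
Apply $S^*$. Since $d$ is $1$-Lipschitz, we get
\begin{equation}
p(x)\le(k_\pm+\delta)Jp(x)+Ce^{-sd(\pm x)} .
\label{onestep}
\end{equation}
Inserting the inequality with the lower sign into the one with the upper sign gives $p\le\kappa_\delta Pp+Cw_s$, where $\kappa_\delta=(k_++\delta)(k_-+\delta)$. Choose $\delta$ with $\kappa_\delta\omega(s)\omega(-s)<1$ and iterate. As $p$ is bounded, $p\le Cw_s$, and hence $p\le Ce^{-sd}$. The bound on $p(-x)$ then follows from \eqref{onestep} with the lower sign.

By \eqref{pfacts} these bounds imply $|F(\pm x)-F(\pm y)|\le Ce^{-sd(x)}$. Equation \eqref{eq} at $\pm y$ therefore gives $F(\pm y)=\phi(F(\mp y))+O(e^{-sD/2})$, and so $F(\pm y)=\psi(F(\pm y))+O(e^{-sD/2})$. Since $F(\pm y)\to q_\pm$ and $\psi'(q_\pm)\ne1$, we conclude that $F(\pm y)=q_\pm+O(e^{-sD/2})$. This proves \eqref{upper}.

\emph{Lower bound.} Let $P_Tf(x)=\E[f(x+\xi'-\xi);\,|\xi|,|\xi'|\le T]$. Choose $\kappa'<\kappa$ and $T$ such that $\kappa'P_Te^{\pm sx}\ge e^{\pm sx}$. Using \eqref{super} twice, together with Lemma~\ref{plateau}, we find $R>2T$ such that
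\begin{equation}
p(x)\ge\kappa'P_Tp(x)\qquad\text{when }d(x)\ge R .
\label{minprinciple}
\end{equation}
By the same lemma, for some $\delta>0$ independent of $L$ the function $p-\delta w_s$ is non-negative at the points of $I$ with $d\le R$. It also satisfies \eqref{minprinciple}. As $\kappa'<1$, it cannot have a negative infimum on $I$.
\end{proof}

Whenever \eqref{upper} holds, $|f_\pm(x)|+Jp(-y+x)\le Ce^{-sD/2+s|x|}$. Lemma~\ref{integral} then becomes
\begin{equation}
m(\eta)-m_0=c\,Q(f_+,f_-)+O\big(e^{-3sD/2}+e^{-(1+s)D/2}\big)=O(e^{-sD}).
\label{reduced}
\end{equation}

\subsection{The linearized equation}

Assume now that the root $\theta$ exists. Since $\xi$ has a density, the function $1-\kappa\omega(s)\omega(-s)$ vanishes in the strip $|\mathrm{Re}\,s|\le\theta$ only at $s=\pm\theta$. These zeros are simple because $\Psi'(\theta)>0$. By the Riemann--Lebesgue lemma, $\omega(s)\to0$ as $|\mathrm{Im}\,s|\to\infty$, uniformly in closed substrips of $|\mathrm{Re}\,s|<s_0$. Hence
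\[
\frac1{1-\kappa\omega(s)\omega(-s)}-\frac1{\Psi'(\theta)}\Big(\frac1{\theta-s}+\frac1{\theta+s}\Big)
\]
is bounded and analytic in a strip $|\mathrm{Re}\,s|\le\theta''$ with $\theta<\theta''<s_0$. It is the symbol of the operator $\mathcal R$ defined by
\begin{equation}
(1-\kappa P)^{-1}f(x)=\frac1{\Psi'(\theta)}\int e^{-\theta|x-z|}f(z)\,\dd z+\mathcal Rf(x).
\label{resolvent}
\end{equation}
The symbols $\Gamma(1\pm s)$ of $S$ and $S^*$ decay exponentially on vertical lines. Shifting the contour shows that $\mathcal RS$ and $\mathcal RS^*$ are convolutions with kernels $O(e^{-\theta''|x|})$. Fix $\theta'$ with $\theta<\theta'<\min(\theta'',2\theta)$.

\begin{lemma}\label{expansion}
Let $h_\pm=\Lambda F-q_\pm$. There are numbers $\lambda_1(L)$ and $\lambda_2(L)$, which stay between two positive constants for large $L$, such that
\begin{align}
h_+(x)&=\lambda_1e^{-\theta(L-x)}-\lambda_2e^{-\theta(x-\ell)}+O(e^{-\theta'd(x)}),&&x\in I,\label{hplus}\\
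h_-(x)&=-k_-Jh_+(x)+O(e^{-\theta'd(-x)}),&&x\in\mathbb R.\label{hminus}
\end{align}
If $F(L+\cdot)$ and $F(\ell+\cdot)$ converge almost everywhere as $L\to\infty$, then $\lambda_1$ and $\lambda_2$ converge.
\end{lemma}

\begin{proof}
Write \eqref{eq} as $A-q_\pm=-k_\pm(B-q_\mp)+r_\pm$. By \eqref{upper} with $s=\theta'/2$,
\[
|r_\pm(x)|\le C\big[\min(\eps,1)+(B-q_\mp)^2\big]\le Ce^{-\theta'd(\pm x)} .
\]
Applying $S^*$ gives $h_\pm=-k_\pm Jh_\mp+S^*r_\pm$. This proves \eqref{hminus} and shows that
\[
r:=(1-\kappa P)h_+=S^*r_+-k_+SJr_- .
\]
Thus both $r$ and $\mathcal Rr$ are $O(e^{-\theta'd})$.

Now apply \eqref{resolvent} to $r$. Replace $e^{-\theta|x-z|}$ by $e^{\theta(x-z)}$ for $z>y$ and by $e^{\theta(z-x)}$ for $z<y$. This changes the integrand only for $z$ between $y$ and $x$. Because $\theta'>\theta$, the resulting error is $O(e^{-\theta'd(x)})$ for $x\in I$. We obtain \eqref{hplus} with the bounded coefficients
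\[
\lambda_1=\frac1{\Psi'(\theta)}\int_y^\infty e^{\theta(L-z)}r(z)\,\dd z,\qquad
\lambda_2=-\frac1{\Psi'(\theta)}\int_{-\infty}^ye^{\theta(z-\ell)}r(z)\,\dd z .
\]
Since $r=(1-\kappa P)(\Lambda F-q_+)$, the last assertion follows by dominated convergence.

It remains to prove positivity. Take $\theta<s<\theta'$ and fix $t\ge1$. Since $h_+'=p$, Lemma~\ref{bounds} and \eqref{hplus}, applied to the increment of $h_+$ on $[L-t,L-t+1]$, give
\[
(e^\theta-1)e^{-\theta t}\liminf_{L\to\infty}\lambda_1\ge C^{-1}e^{-st}-Ce^{-\theta't}.
\]
The right-hand side is positive for large $t$. The same argument near $\ell$ applies to $\lambda_2$.
\end{proof}

By \eqref{spectral}, $\eta Y$ and $Y/\eta$ are monotone in $\eta$. So $F(\pm L+\cdot)$ converges. In case (b) we also need the convergence of $F$ itself, which describes the core.

\subsection{The solution on the core}

\begin{lemma}\label{core}
In case (b), $F$ converges pointwise as $L\to\infty$.
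\end{lemma}

\begin{proof}
We use the sliding method \cite{sliding}. Let $F_1$ and $F_2$ be two limit points. By Lemma~\ref{plateau}, $F_i(\pm\infty)=q_\pm$. They describe variables $Y^{(1)},Y^{(2)}\in[0,\infty]$ that solve \eqref{rde} with $\eta=0$ and vanish with the same probability $1-q_+$. Both $F_i$ are continuous because $V$ has a density.

Lemma~\ref{expansion} shows that, as $x\to+\infty$,
\begin{equation}
\Lambda F_i(\pm x)=q_\pm\mp c_i^\pm e^{-\theta x}+O(e^{-\theta'x}),\qquad c_i^\pm>0 .
\label{tails}
\end{equation}
Apply Lemma~\ref{deconv} to $e^{\theta x}[F_i(\pm x+\cdot)-q_\pm]$. It shows that $F_i$ has the same leading terms, with $c_i^\pm$ divided by $\gamma(\theta)\gamma(-\theta)$. Consequently $F_1(\cdot+t)\ge F_2$ for large $t$. Let $t$ be the smallest number with this property, and put
\[
\Delta=F_1(\cdot+t)-F_2\ge0,\qquad \bar\Delta=F_2-F_1(\cdot-t).
\]

The inequality $\Delta\ge0$ allows a coupling with $e^tY^{(1)}\ge Y^{(2)}$. Feed independent copies of this pair into \eqref{rde} with $\eta=0$. The outputs are ordered in the opposite way, and they have the laws of $e^{-t}Y^{(1)}$ and $Y^{(2)}$. So $\bar\Delta(x)$ is the probability that $e^{-x}$ separates the two outputs. Keep only the event that all pairs of inputs but one vanish. Since $\E[K(1-q_+)^{K-1}]=k_-$, this gives $\bar\Delta\ge k_-J\Delta\ge0$. In the same way $\Delta\ge k_-J\bar\Delta$.

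If $\Delta\equiv0$, then $\bar\Delta\equiv0$, which forces $t=0$ and $F_1=F_2$. Suppose instead that $\Delta\not\equiv0$. We have $\Delta\ge k_-^2P\Delta$, and the walk with step $\xi-\xi'$ can reach every open set. Hence $\Delta>0$ everywhere.

We next examine the tails of $\Delta$. Put $U_i=|\phi'(SJF_i)|$. The equations $SF_i=\phi(SJF_i)$ and the convexity of $\phi$ give
\[
S\Delta\ge U_2\;SJ\bar\Delta,\qquad S\bar\Delta\ge U_1(\cdot-t)\;SJ\Delta .
\]
The functions $U_i$ are non-decreasing, with limits $k_\pm$ at $\pm\infty$. By \eqref{cheb}, for any $\kappa'<\kappa$ and any $T$, the function $\Lambda\Delta$ satisfies inequality \eqref{minprinciple} for large $|x|$. Take $\theta<s<\theta'$ and repeat the argument that follows \eqref{minprinciple} on the two half-lines. It gives $\Lambda\Delta\ge\delta e^{-s|x|}$ for some $\delta>0$. Comparing with \eqref{tails}, we obtain the strict inequalities
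\[
c_1^+e^{-\theta t}<c_2^+,\qquad c_1^-e^{\theta t}>c_2^- .
\]

It follows that $F_1(\cdot+t')\ge F_2$ outside a fixed compact set for all $t'$ close enough to $t$. On that compact set the same holds because $\Delta>0$ and $F_1$ is continuous. This contradicts the minimality of $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{main} in cases (a) and (b)}

We now know that $\lambda_1$ and $\lambda_2$ have positive limits, which we denote by the same letters. By Lemma~\ref{expansion}, the functions $e^{\theta D/2}h_\pm(\pm y+x)$ are $O(e^{\theta|x|})$. They converge to $H(x)=\lambda_1e^{\theta x}-\lambda_2e^{-\theta x}$ and to $-k_-JH(x)$, respectively. By Lemma~\ref{deconv}, the functions $e^{\theta D/2}f_\pm$ obey a bound of the same form and converge to the same limits divided by $\gamma(\theta)\gamma(-\theta)$.

By \eqref{Wdecay} we may pass to the limit in $Q$. The error term in \eqref{reduced} is $o(e^{-\theta D})$ when $s<\theta$ is close to $\theta$, because $\theta<1$. Thus \eqref{Qexp} gives
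\begin{equation}
m(\eta)-m_0\sim\frac{c\,\theta\,\Psi'(\theta)\,\lambda_1\lambda_2}{k_+\,\gamma(\theta)\gamma(-\theta)}\;e^{-\theta D}.
\end{equation}
Finally, $e^{-D}=\eta^2$ in case (a) and $e^{-D}=\eta$ in case (b). The result follows from \eqref{tauber}. \qed

\subsection{Proof of Corollary~\ref{threshold}}

For $c<e$ we have $\kappa=(cq_*)^2$ and $c=cq_*e^{cq_*}$. So $c<we^w$ is equivalent to $\kappa\omega(1/2)\omega(-1/2)<1$. In that case \eqref{reduced} holds with some $s>1/2$, and $\NN(E)\le2[m(E)-m_0]=o(E)$.

For $we^w\le c<e$ there is a root $\theta\le1/2$, so $\NN(E)$ is not $o(E)$ by Theorem~\ref{main}. The value $c=e$ is covered by case (c), proved below.

For $c>e$, Lemma~\ref{plateau} gives $R$ with $\Prob(1/R\le Y_o\le R)\ge1/R$ for small $\eta$, since $Y_o$ and $Y$ have the same law here. On this event $\mu_o(\{0\})\le R\eta$, while $\Prob(0<\mu_o(\{0\})\le R\eta)\to0$. Therefore, for small $\eta$,
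\[
m(\eta)-m_0=\E\big[\eta Y_o-\mu_o(\{0\})\big]\ge\frac{\eta}{2R^2}\ .
\]
By \eqref{m} this is incompatible with $\NN(E)=o(E)$. \qed

\section{Logarithmic singularity}\label{critical}

We turn to case (c), where $k_\pm=1$, $I=[-L,L]$ and $y=0$. Put $h=\Lambda F-q_*$, so that $h'=p$. In this section $o(1)$ denotes a quantity that tends to zero as $d(x)\to\infty$, uniformly in $L$. By Lemma~\ref{plateau}, $h=o(1)$.

\subsection{Slow variation}

Take a sequence of pairs $(L,x)$ with $d(x)\to\infty$. By \eqref{pfacts}, the functions $p(x+\cdot)/p(x)$ have locally uniform limit points. By \eqref{super}, Lemma~\ref{plateau} and Fatou's lemma, every limit point satisfies $p_\infty\ge Pp_\infty$. Along the walk with step $\xi-\xi'$, the function $p_\infty$ is thus a positive supermartingale, and it converges. The step is centred and has a density, so the walk visits every open set infinitely often \cite{feller}. Hence $p_\infty\equiv1$.

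We have shown that $p(x+z)=(1+o(1))p(x)$ for bounded $z$. Inequality \eqref{super}, applied at $x$ and at $-x$, then gives $p(-x)=(1+o(1))p(x)$.

Fix $0<s<s_0/2$. Far from the end points of $I$, the function $\ln p$ changes by at most $s$ over a unit interval. Near the end points $p$ is bounded below, and $p\le1$ everywhere. Consequently, for $x\in I$ and all real $z$,
\begin{equation}
e^{-sd(x)}\le Cp(x),\qquad p(\pm x+z)+|F(\pm x+z)-F(\pm x)|\le Ce^{s|z|}p(x).
\label{harnack}
\end{equation}

\subsection{Reduction to a differential equation}

Let $x\in I$. By \eqref{harnack}, the variable $B(x+Z)$ has variance $O(p(x)^2)$, and its mean is $q_*+Jh(x)$. Also $S^*\eps=\eps\le e^{-d}\le Cp^2$. Apply $S^*$ to \eqref{eq} and expand $\phi$ around that mean. This gives
\begin{equation}
q_*+h=\phi(q_*+Jh)+O(p^2)\qquad\text{on }I.
\label{local}
\end{equation}
The difference of the two sides is bounded on the whole line. So by \eqref{harnack}, its value at $-x+z$ is $O(e^{2s|z|}p(x)^2)$ for every $z$. We may therefore apply $J$ to \eqref{local}. Expanding around the mean once more, we get $q_*+Jh=\phi(q_*+Ph)+O(p^2)$.

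Combining the two relations gives $q_*+h=\psi(q_*+Ph)+O(p^2)$. Since $Ph=h+O(p)$, it follows that
\begin{equation}
Ph-h=\beta h^3+O(h^4+p^2).
\label{cubic}
\end{equation}

Let $\vartheta(z)=\frac12\E(|\xi-\xi'|-|z|)_+$. Its second derivative is the law of $\xi-\xi'$ minus $\delta_0$, and its integral is $\sigma^2$. Thus $j=\vartheta*p$ satisfies $j'=Ph-h$. By slow variation, \eqref{harnack} and \eqref{cubic},
\begin{equation}
j=(1+o(1))\,\sigma^2h',\qquad j'=(1+o(1))\,\beta h^3+O(j^2).
\label{ode}
\end{equation}

We also need the initial condition. Put $v=p(0)$. Then $v\to0$, because $p$ is a probability density and $p(x)/v\to1$ for each $x$. Since $\E\xi=0$, we have $Jh(0)=h(0)+o(v)$. On the other hand, \eqref{local} gives $h(0)=-(1+o(1))Jh(0)+O(v^2)$. Hence
\begin{equation}
h(0)=o(v).
\label{initial}
\end{equation}

\subsection{Proof of Theorem~\ref{main} in case (c)}

Fix a small $\delta>0$. Choose $R$ so that $|h|$ and the $o(1)$ terms in \eqref{ode} are at most $\delta$ on $[0,L-R]$. On this interval use the increasing function $h$ as the variable:
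\[
\frac{\dd (j^2)}{\dd h}=2\sigma^2\beta\,(1+O(\delta))\,h^3+O(j^2).
\]
The range of $h$ has length at most $2\delta$, so the last term contributes only an integrating factor $1+O(\delta)$. Integrating, and using \eqref{ode} and \eqref{initial}, we obtain for large $L$
\[
(h')^2=(1+O(\delta))\Big(v^2+\frac{\beta h^4}{2\sigma^2}\Big).
\]
Therefore
\[
L-R=(1+O(\delta))\int_{h(0)}^{h(L-R)}\Big(v^2+\frac{\beta t^4}{2\sigma^2}\Big)^{-1/2}\dd t .
\]

By the last assertion of Lemma~\ref{plateau}, $h(L-R)$ stays bounded away from zero as $L\to\infty$. Together with \eqref{initial}, this shows that replacing the limits of integration by $0$ and $\infty$ changes the integral by a bounded amount. The complete integral equals
\[
\Big(\frac{2\sigma^2}{\beta}\Big)^{1/4}\frac{\mathcal I}{\sqrt v},\qquad \mathcal I=\int_0^\infty\frac{\dd t}{\sqrt{1+t^4}}=\frac{\Gamma(1/4)^2}{4\sqrt\pi}\ .
\]
Letting $L\to\infty$ and then $\delta\to0$, we find
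\begin{equation}
v^2\sim\frac{2\sigma^2\,\mathcal I^4}{\beta L^4}\ .
\label{slope}
\end{equation}

Finally, $h(x)/v\to x=\Lambda x$, and $|h(x)|/v\le Ce^{s|x|}$. By Lemma~\ref{deconv}, the functions $f_\pm/v=(F-q_*)/v$ converge to $x$ with a bound of the same form. The error term in \eqref{first} is $O(v^3+\eta)=o(v^2)$. So \eqref{Qlin} and \eqref{slope} give
\begin{equation}
m(\eta)-m_0\sim\frac{c\,\sigma^2v^2}{2}\sim\frac{c\,\sigma^4\,\Gamma(1/4)^8}{256\,\pi^2\beta}\ \frac1{L^4}\ .
\end{equation}
The result follows from \eqref{tauber}. \qed

\section{Conclusion}\label{conclusion}

We determined the zero-energy singularity of the integrated spectral density of sparse Gaussian matrices at every mean degree, and of the other tree-like models covered by Theorem~\ref{main}. At small imaginary energy, the distribution function of the logarithm of the Green function has a long plateau. A first integral of the tree equation identifies the correction to the zero-energy atom with the product of the two exponential tails that meet in the middle of this plateau. A core halves the length of the plateau, and with it the exponent. At the critical point the tails become algebraic, and the power law is replaced by $|\ln E|^{-4}$, to be compared with $|\ln E|^{-2}$ for a chain.

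Several questions are not settled here. The results concern $\NN(E)$. They suggest $\rho(E)\propto|E|^{\alpha-1}$ away from the critical point and $\rho(E)\propto|E|^{-1}|\ln|E||^{-5}$ at it, but we have not proved these pointwise forms. The constants in the power laws are shown to exist and to be positive, but are not given in closed form. Graphs without leaves, including the regular graphs of \eqref{peak}, lie outside assumption \eqref{degrees}. Finally, the divergence of $\NN(E)/E$ does not by itself show whether the corresponding eigenvectors are localized.

\begin{thebibliography}{99}
\bibitem{ata} R. Abou-Chacra, D. J. Thouless, and P. W. Anderson, J. Phys. C \textbf{6}, 1734 (1973).
\bibitem{rodgers} G. J. Rodgers and A. J. Bray, Phys. Rev. B \textbf{37}, 3557 (1988).
\bibitem{ksv} O. Khorunzhy, M. Shcherbina, and V. Vengerovsky, J. Math. Phys. \textbf{45}, 1648 (2004).
\bibitem{bl} C. Bordenave and M. Lelarge, Random Struct. Algorithms \textbf{37}, 332 (2010).
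\bibitem{bg} E. Bogomolny and O. Giraud, \emph{Calculation of mean spectral density for statistically uniform tree-like random models}, arXiv:1310.1299.
\bibitem{vanoni} C. Vanoni, V. E. Kravtsov, A. V. Lunkin, and B. L. Altshuler, \emph{Semi-fractality and localization on a chiral Cayley tree}, arXiv:2607.18179.
\bibitem{bauer} M. Bauer and O. Golinelli, Phys. Rev. Lett. \textbf{86}, 2621 (2001).
\bibitem{bls} C. Bordenave, M. Lelarge, and J. Salez, Ann. Probab. \textbf{39}, 1097 (2011).
\bibitem{karp} R. M. Karp and M. Sipser, in \emph{Proc. 22nd Annual Symposium on Foundations of Computer Science} (IEEE, 1981), p. 364.
\bibitem{coste} S. Coste and J. Salez, Ann. Probab. \textbf{49}, 2012 (2021); arXiv:1809.07587.
\bibitem{bordiga} E. Bordiga, G. Cipolloni, and M. Salvi, \emph{Sharp threshold for the emergence of absolutely continuous spectrum in Galton--Watson trees}, arXiv:2612.26946.
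\bibitem{evangelou} S. N. Evangelou and E. N. Economou, Phys. Rev. Lett. \textbf{68}, 361 (1992); S. N. Evangelou, J. Stat. Phys. \textbf{69}, 361 (1992).
\bibitem{kuhn} R. K\"uhn, J. Phys. A \textbf{41}, 295002 (2008).
\bibitem{dyson} F. J. Dyson, Phys. Rev. \textbf{92}, 1331 (1953).
\bibitem{kotowski} M. Kotowski and B. Vir\'ag, Commun. Math. Phys. \textbf{352}, 905 (2017).
\bibitem{bouchaud} J.-P. Bouchaud, A. Comtet, A. Georges, and P. Le Doussal, Ann. Phys. (N.Y.) \textbf{201}, 285 (1990).
\bibitem{kesten} H. Kesten, Acta Math. \textbf{131}, 207 (1973).
\bibitem{derrida} B. Derrida and H. J. Hilhorst, J. Phys. A \textbf{16}, 2641 (1983).
\bibitem{ggg} G. Genovese, G. Giacomin, and R. L. Greenblatt, Commun. Math. Phys. \textbf{351}, 923 (2017).
\bibitem{wastlund} J. W\"astlund, Ann. Math. \textbf{175}, 1061 (2012).
\bibitem{sliding} H. Berestycki and L. Nirenberg, Bol. Soc. Brasil. Mat. \textbf{22}, 1 (1991).
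\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. (Wiley, New York, 1971).
\end{thebibliography}

\end{document}
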